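# A Multilevel Half-Space Method for Strongly Pseudomonotone Equilibrium Problems With Coarsely Solved Subproblems in a Real Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly pseudomonotone equilibrium problems of Lipschitz type when each proximal subproblem is solved with an adversarial error of at most $\alpha$ times the step length. Let $\kappa$ be the condition number. For operator equations, the extragradient method is known to tolerate $\alpha$ of order $\kappa^{-1/2}$. For every $\eta>0$ we give a method that tolerates $\alpha$ of order $1/\sqrt{\ln\kappa}$ and reaches relative accuracy $\varepsilon$ with $O(\kappa^{2+\eta}\ln(1/\varepsilon))$ subproblems. The implied constants depend only on $\eta$. The method is given the problem constants and a bound on the initial distance, and the count refers to subproblems with a ball constraint. The one-point consequence of strong pseudomonotonicity used in the standard proofs does not suffice for this. Under that hypothesis, in infinite dimension, no method has a finite complexity bound once $\alpha$ exceeds a constant multiple of $\kappa^{-1/2}$. For operator equations that are strongly pseudomonotone up to an angular defect $\theta$, we show that the change from logarithmic to polynomially small tolerance occurs at $\theta$ of order $1/\sqrt{\ln\kappa}$.

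**Keywords.** Strongly pseudomonotone equilibrium problems; Lipschitz-type condition; Relative errors; Linear convergence; Lower bounds

**MSC.** 65K15; 47H05; 47J25; 90C33; 90C60

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $f:H\times H\to\mathbb R$ is called

(i) *strongly pseudomonotone* on $C$, with modulus $\gamma>0$, if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2\qquad(x,y\in C);$$

(ii) of *Lipschitz type* on $H$ [11], with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in H).$$

We put $c=c_1+c_2$ and $\kappa=\max\{3,c/\gamma\}$. The *equilibrium problem* [5, 12] is to
$$\text{find }p\in C\text{ with }f(p,y)\ge0\text{ for all }y\in C.\tag{EP}$$
It covers variational inequalities, saddle points and Nash equilibria.

Methods of extragradient type for (EP) are built from the subproblem
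$$\operatorname{prox}_\lambda(x,w)=\arg\min_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-w\|^2\Big\}.\tag{1}$$
Hieu [8] proved strong convergence of a scheme of Popov type [13] that solves (1) twice per iteration. Wairojjana, Rehman, Pakkaranang and Khanpanuk [17] added inertia and, following the subgradient extragradient idea [6], posed one of the two subproblems on a half-space. Their analysis assumes exact minimizers. It uses strong pseudomonotonicity only through the one-point inequality
$$f(y,p)\le-\gamma\|y-p\|^2\qquad(y\in C).\tag{2}$$

The half-space is there because (1) is expensive. Its normal is computed from a solution of (1), so a coarse solution tilts it, and it may then cut off $p$. This raises the question of how coarsely the subproblems can be solved.

We use the following model. A method chooses $x,w\in H$, $\lambda\ge0$ and $r\in(0,\infty]$. Let $y$ minimize the objective of (1) over
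$$C_{w,r}=\{z\in C:\|z-w\|\le\max\{r,\operatorname{dist}(w,C)\}\}.$$
The method receives an arbitrary point $\tilde y\in H$ with
$$\|\tilde y-y\|\le\alpha\|y-w\|,\tag{3}$$
and it has no other access to $f$ or $C$. We call this an *$\alpha$-accurate subproblem*. The ball only selects a step size, and Remark 3.6 replaces it by a search with $r=\infty$.

Criterion (3) is of the kind introduced by Rockafellar [14], who required summable tolerances. Solodov and Svaiter [15] allow a constant tolerance, but they need an exact value of the operator at the approximate point, which (3) does not supply. The closest result we know is due to Vasin et al. [16, Theorem 4.2]. For Lipschitz operator equations satisfying (2), they show that the extragradient method converges linearly under relative errors of order $\kappa^{-1/2}$.

In this work we prove the following, for methods that are given the problem constants and a bound on the initial distance.

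- Under the hypotheses of [17], errors of order $1/\sqrt{\ln\kappa}$ allow linear convergence with $O_\eta(\kappa^{2+\eta}\ln(1/\varepsilon))$ subproblems, in every dimension (Theorem 3.5).
- For Lipschitz variational inequalities and errors of that order, the count improves to $O_\eta(\kappa(1+\alpha^2\kappa)^{1+\eta}\ln\kappa\,\ln(1/\varepsilon))$ (Theorem 4.2).
- Under (2) alone, in infinite dimension, no deterministic or randomized method has a finite complexity bound beyond the order $\kappa^{-1/2}$ (Theorem 5.1). Thus the threshold of [16] is optimal for its class, and strong pseudomonotonicity is algorithmically stronger than (2).

The idea is as follows. A half-space tilted by an angle $\alpha$ is reliable if its depth exceeds $\alpha$ times the distance to $p$. Deep half-spaces can be made by averaging shallow ones, but cancellation among the normals magnifies the errors. We average over a hierarchy of balls. Pseudomonotonicity supplies a comparison point in *each* ball, and this limits the cancellation to $O(\alpha^2)$ per level, apart from a summable term. Multiscale schemes are known for convex and monotone problems under the name of recursive regularization [1, 9]. They add multiples of the identity to the operator, which does not preserve pseudomonotonicity.

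Section 2 collects preliminary facts. Section 3 presents the method and its analysis. Section 4 treats variational inequalities, and Section 5 gives the lower bound.

## 2. Preliminaries

We write $P_C$ for the metric projection, $B(x,R)$ for a closed ball, and $[t]_+=\max\{t,0\}$.

**Lemma 2.1.** *Let $f(x,\cdot)$ be convex and subdifferentiable on $H$. Put $y(t)=\operatorname{prox}_t(x,w)$ and $\ell(t)=\|y(t)-w\|$ for $t\ge0$.*

(i) *The point $y=y(t)\in C$ is characterized by*
$$\langle w-y,z-y\rangle\le t\,[f(x,z)-f(x,y)]\qquad(z\in C),$$
*and it is a nonexpansive function of $w$.*

(ii) *For $t,t'>0$ and any subgradient $\zeta$ of $f(x,\cdot)$ at $P_Cw$,*
$$\|y(t')-y(t)\|\le|1-t'/t|\,\ell(t),\qquad\|y(t)-y(0)\|\le t\|\zeta\|.$$

(iii) *The minimizer of the objective of (1) over $C_{w,r}$ equals $y(t)$ for some $t\in[0,\lambda]$ such that either $t=\lambda$ and $\ell(t)\le r$, or $\ell(t)=r$, or $t=0$ and $\ell(t)\ge r$.*

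*Proof.* Part (i) is standard [2]. It gives
$$y(t)=\operatorname{prox}_{t'}\big(x,\;y(t)+(t'/t)(w-y(t))\big),\qquad y(0)=\operatorname{prox}_t(x,w+t\zeta).$$
Nonexpansiveness now yields (ii).

Part (iii) is clear if $\ell(\lambda)\le r$ or $\ell(0)\ge r$. Otherwise, by continuity, $\ell(t)=r$ for some $t\in(0,\lambda)$. For $z\in C_{w,r}$ we then have
$$t[f(x,z)-f(x,y(t))]\ge\tfrac12(r^2-\|z-w\|^2)\ge0.$$
The first inequality therefore also holds with $\lambda$ as the multiplier, so $y(t)$ is the minimizer. ∎

**Lemma 2.2** ([10]). *Let $y_1,\dots,y_N\in H$ and let $G_1,\dots,G_N\subset H$ be closed. Suppose that $\operatorname{conv}\{y_j:j\in I\}\subset\bigcup_{j\in I}G_j$ for every nonempty index set $I$. Then some point of $\operatorname{conv}\{y_1,\dots,y_N\}$ lies in every $G_j$.*

**Lemma 2.3** ([3]). *In an infinite-dimensional Hilbert space there is a Lipschitz map from the closed unit ball to the unit sphere that fixes every point of the sphere.*

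## 3. Main Results

**Assumption 1.** Problem (EP) has a solution $p$, and:

- (C1) $f(x,x)=0$ on $C$, and $f$ is strongly pseudomonotone on $C$ with modulus $\gamma$;
- (C2) $f$ is of Lipschitz type on $H$;
- (C3) $f(x,\cdot)$ is convex and subdifferentiable on $H$ for each $x\in H$.

We write (C1′) for the weaker condition that $f(x,x)=0$ on $C$ and (2) holds.

Fix $\lambda>0$ and an accuracy parameter $b\in(0,1/200]$. A *probe* at $w$ of radius $r>0$ is a unit vector $\nu$ with a label, *short* or *long*. We require that there exist $t\in[0,\lambda]$ and $x\in H$ such that $y=\operatorname{prox}_t(x,w)$ and $\ell=\|y-w\|$ satisfy:

- (P1) $\|\ell\nu-(y-w)\|\le2b\ell$;
- (P2) $\|x-y\|\le\ell$ and $\lambda c\|x-y\|\le b\ell$;
- (P3) for a short probe, $t=\lambda$ and $\ell\le r$;
- (P4) for a long probe, $\ell\ge(1-5b)r$, and either $\ell\le r$ or $t=0$.

The method sees only $\nu$ and the label. The *tip* of the probe is $\hat y=w+r\nu$.

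Fix an integer $K\ge2$, and put $T=500K^2$ and $h=1/(6K)$.

**Algorithm 1** (Cut of level $s$).

*Input:* a center $x$, a hint $u\in B(0,1)$, a radius $r>0$ and an integer $s\ge0$. Write $R_s=K^sr$.

*Step 1.* If $s=0$, make a probe $\nu$ at $x$ of radius $r$. If it is long, return $m=\nu$. If it is short, stop all pending calls and make $\nu$ the output of the outermost call.

*Step 2.* If $s\ge1$, set $u_1=u$. For $i=1,\dots,T$, let $m_i$ be the output of level $s-1$ with center $x+(R_s-R_{s-1})u_i$, hint $u_i$ and radius $r$, and set
$$u_{i+1}=P_{B(0,1)}(u_i+hm_i).$$

*Step 3.* Return $m=(m_1+\dots+m_T)/T$.

**Algorithm 2** (Multilevel half-space method).

*Initialization.* Choose $x_0\in H$ and $D_0>0$ with $\|x_0-p\|\le D_0$. Put $J=\lceil b^{-2}\rceil$. Let $S$ be the least positive integer with
$$K^S\ge\frac{750\,b^2}{\lambda\gamma}.\tag{4}$$

*Step 1.* Given $x_n$, set $D_n=(3/4)^{\lfloor n/J\rfloor}D_0$. Let $g_n$ be the output of Algorithm 1 with level $S$, center $x_n$, hint $0$ and radius $10bD_nK^{-S}$.

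*Step 2.* Set $x_{n+1}=x_n+bD_ng_n$ and return to Step 1.

**Lemma 3.1.** *Assume* (C3). *If $\alpha\le b$ and $\lambda c\le b$, one $\alpha$-accurate subproblem yields a probe.*

*Proof.* Solve the subproblem with $x=w$ and parameters $\lambda,r$. Then (P2) holds. Let $\nu$ be a unit vector with $\tilde y-w=\|\tilde y-w\|\nu$. By (3), $\big|\|\tilde y-w\|-\ell\big|\le b\ell$, and (P1) follows.

Label the probe short if $\|\tilde y-w\|<(1-b)r$, and long otherwise. In the first case $\ell<r$, and in the second $\ell\ge(1-2b)r$. Lemma 2.1(iii) gives (P3) and (P4). ∎

Full pseudomonotonicity enters the analysis only through the next property.

**Property D($a$).** For every finite family of long probes $(w_j,\nu_j)$ of a common radius $r$, and every closed ball $B$ containing all the balls $B(w_j,r)$, there is $q\in B$ with
$$\langle\nu_j,q-\hat y_j\rangle\ge-a\,(r+\|q-\hat y_j\|)\qquad\text{for all }j.$$

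**Lemma 3.2.** *Assume* (C1′), (C2) *and* (C3).

(i) *Every probe satisfies*
$$\ell\langle\nu,z-y\rangle\ge-tf(y,z)-3b\ell(\ell+\|z-y\|)\qquad(z\in C).\tag{5}$$

(ii) *Every long probe satisfies $\langle\nu,p-\hat y\rangle\ge-11br-3b\|p-\hat y\|$.*

(iii) *If* (C1) *holds, then so does* D($11b$).

*Proof.* (i) Put $\omega=\|x-y\|$ and $d=\|z-y\|$. For $\sigma\in(0,1]$, apply Lemma 2.1(i) at $y+\sigma(z-y)$. By (C2) and convexity,
$$\langle w-y,z-y\rangle\le t\big[f(y,z)+c_1\omega^2/\sigma+c_2\sigma d^2\big].$$
Take $\sigma=\omega/(\omega+d)$, or let $\sigma\to0$ if $\omega=0$. By (P2), the right side is then at most
$$tf(y,z)+tc\,\omega(\omega+d)\le tf(y,z)+b\ell(\ell+d).$$
Together with (P1), this gives (5).

(ii) For a long probe put $\nu^0=(y-w)/\ell$ and $\bar y=w+\min\{\ell,r\}\nu^0$. Then $\|\nu-\nu^0\|\le2b$ and $\|\bar y-\hat y\|\le7br$. Hence, for $z\in H$ and $\beta\ge0$,
$$\begin{aligned}&\langle\nu,z-\bar y\rangle\ge-3br-\beta\|z-\bar y\|\\&\qquad\Longrightarrow\quad\langle\nu,z-\hat y\rangle\ge-(10+7\beta)br-\beta\|z-\hat y\|.\end{aligned}\tag{6}$$

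Call the probe *near* if $\ell\le r$, and *far* otherwise. For a near probe $\bar y=y\in C$. By (5), the premise of (6) holds with $\beta=3b$ whenever $z\in C$ and $f(y,z)\le0$.

For a far probe $y=P_Cw$, so
$$\langle\nu^0,z-\bar y\rangle=\langle\nu^0,z-P_Cz\rangle+\langle\nu^0,P_Cz-y\rangle+\ell-r\ge\ell-r-\operatorname{dist}(z,C).$$
The premise of (6) therefore holds with $\beta=3b$ whenever $\operatorname{dist}(z,C)\le\ell-r$. The point $z=p$ qualifies in both cases.

(iii) Suppose first that some probes are near. We use the classical covering argument for generalized monotonicity [4, 7]. For the near indices put $G_j=\{z:f(y_j,z)\le0\}$. These sets are closed by (C3).

Suppose that a convex combination $z$ of some of the $y_j$ lies in none of the corresponding $G_j$. Then (C1) gives $f(z,y_j)<0$ for each of them. Convexity yields $f(z,z)<0$, a contradiction. By Lemma 2.2, some $q$ in the convex hull of the near points satisfies $f(y_j,q)\le0$ for all near $j$. This $q$ lies in $B\cap C$, so it also qualifies for every far probe.

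If all the probes are far, choose $i$ with $\ell_i$ minimal and take $q=\bar y_i\in B$. Then $\operatorname{dist}(q,C)\le\ell_j-r$ for every $j$. In both cases (6) gives D($11b$). ∎

The next lemma is the core of the paper. It says that the averaged half-space has depth proportional to $R_S$, although each probe has depth only $r$.

**Lemma 3.3.** *Suppose that* D($a$) *holds and*
$$Ka\sqrt S\le\tfrac1{100}.\tag{7}$$
*Consider a call of level $S$ with center $x$ in which every probe is long. Then its output $m$ is the mean of its $T^S$ probes $\nu_j$, and*
$$\frac1{T^S}\sum_j\langle\nu_j,\hat y_j-x\rangle\ge\frac{R_S}2.\tag{8}$$

*Proof.* Consider a call of level $s\le S$ with center $x$, hint $u$ and only long probes. Let $\mathsf E$ denote the mean over its probes. By induction, $m=\mathsf E\nu_j$ and $\|w_j-x\|\le R_s-r$. Thus the vectors $Y_j=(\hat y_j-x)/R_s$ lie in the unit ball.

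Choose a unit vector $e$ with $m=\|m\|e$, and define
$$\delta=1-\langle e,u\rangle,\qquad d=\|m\|\delta=\|m\|-\langle m,u\rangle,$$
$$\Gamma=\|m\|-\mathsf E\langle\nu_j,Y_j\rangle,\qquad\Sigma=\mathsf E\|Y_j-e\|^2,\qquad\Phi=\Gamma+\frac{\Sigma}{128K}.$$
Note that $0\le\delta\le2$ and
$$\|e-u\|^2+1-\|u\|^2=2\delta.\tag{9}$$

Put $\epsilon_s=aK^{-s}+33Ka^2$ and $A_s=6K(\epsilon_1+\dots+\epsilon_s)$, with $A_0=0$. By (7),
$$A_S\le12a+198K^2a^2S<\tfrac18.$$
We prove by induction on $s$ that
$$\Phi\le\frac\delta8,\qquad1-\|m\|\le\frac\delta{16}+A_s.\tag{10}$$
These inequalities give $\|m\|\ge3/4$ and $\Gamma\le1/4$, and hence (8).

For $s=0$ we have $m=e=Y_j=\nu$, so (10) holds. Let $s\ge1$. A subscript $i$ refers to the $i$th subcall, and a bar denotes the mean over $i$. By induction $\|m_i\|\ge1/2$, so $\delta_i\le2d_i$ and $\Phi_i\le d_i/4$. Set
$$v=\overline{\|m_i\|}-\|m\|=\tfrac12\,\overline{\|m_i\|\,\|e_i-e\|^2},\qquad\rho=\overline{\langle m_i,e-u_i\rangle}=\bar d-v.$$

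*Step 1: a recursion for $\Phi$.* Take a probe of the $i$th subcall, and let $Y'$ be its normalized tip in that subcall. Then $Y=(1-1/K)u_i+Y'/K$. Therefore
$$\Gamma=\Big(1-\frac1K\Big)\rho+\frac{\bar\Gamma-v}{K}=\rho+\frac{\bar\Gamma-\bar d}{K}.$$
We also have
$$Y-e=\frac{Y'-e_i}{K}+\Big(1-\frac1K\Big)(u_i-e_i)+(e_i-e).$$
Since $\|u_i-e_i\|^2\le4d_i$ and $\overline{\|e_i-e\|^2}\le4v$, it follows that
$$\Sigma\le\frac{2\bar\Sigma}{K^2}+16\bar d+16v\le\frac{\bar\Sigma}K+32\bar d-16\rho.$$
Combining these with $\bar\Phi\le\bar d/4$, we obtain
$$\Phi\le\Big(1-\frac1{8K}\Big)\rho-\frac{\bar d}{2K}.\tag{11}$$

*Step 2: a bound on $\rho$.* We refine the usual estimate for online gradient steps [18]. Put $\Delta_i=u_{i+1}-u_i$ and $\chi_i=\|u_{i+1}\|^2-\|u_i\|^2$. The projection inequality gives
$$\langle m_i,e-u_i\rangle\le\frac{\|e-u_i\|^2-\|e-u_{i+1}\|^2}{2h}+\langle m_i,\Delta_i\rangle-\frac{\|\Delta_i\|^2}{2h}.$$
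Write $m_i=\|m_i\|(e_i-u_i)+\|m_i\|u_i$, and note that $2\langle u_i,\Delta_i\rangle\le\chi_i$. Young's inequality, (9) and $\|m_i\|\le1$ give
$$\langle m_i,\Delta_i\rangle-\frac{\|\Delta_i\|^2}{2h}\le hd_i+\tfrac12[\chi_i]_+.$$

If $\chi_i<0$, the projection is inactive, and $-\chi_i\le-2h\langle m_i,u_i\rangle\le hd_i$. Hence
$$\sum_i[\chi_i]_+\le1-\|u\|^2+hT\bar d.$$
Summing over $i$ and using (9), we get
$$\rho\le\frac\delta{hT}+\frac32h\bar d\le\frac\delta{80K}+\frac{\bar d}{4K}.$$
The right side is nonnegative, so (11) yields
$$\Phi\le\frac\delta{80K}-\frac{\bar d}{4K}.\tag{12}$$
This proves the first inequality in (10).

*Step 3: a lower bound on $\Phi$ limits cancellation.* Suppose that $\Phi\ge-\epsilon$ for some $\epsilon\ge0$. Then (12) gives $\bar d\le\delta/20+4K\epsilon$, and (11) gives $\rho\ge-2\epsilon$. By the induction hypothesis,
$$\begin{aligned}1-\|m\|&=\overline{1-\|m_i\|}+\bar d-\rho\\&\le A_{s-1}+\frac98\bar d+2\epsilon\le A_{s-1}+\frac\delta{16}+6K\epsilon.\end{aligned}\tag{13}$$

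*Step 4: the comparison point.* Apply D($a$) to $B(x,R_s)$, and put $Q=(q-x)/R_s$. Averaging over the probes gives
$$\Gamma\ge\|m\|\,(1-\langle e,Q\rangle)-aK^{-s}-a\,\mathsf E\|Q-Y_j\|.\tag{14}$$
In particular $\Phi\ge-3a$. By (13) and (7), $1-\|m\|\le1/4+18Ka<1/2$.

We can now use (14) more precisely. Since $\|Q\|\le1$, its first term is at least $\|Q-e\|^2/4$. Moreover,
$$a\,\mathsf E\|Q-Y_j\|\le a\|Q-e\|+a\sqrt\Sigma\le\frac{\|Q-e\|^2}4+a^2+\frac\Sigma{128K}+32Ka^2.$$
Thus $\Phi\ge-\epsilon_s$. A second application of (13) proves the second inequality in (10). ∎

**Lemma 3.4.** *Assume* (C1′), (C2), (C3), *and* D($a$) *with $a$ satisfying* (7). *Then Algorithm 2 satisfies $\|x_n-p\|\le D_n$ for all $n$. If $K=\lceil500^{1/\eta}\rceil$ with $\eta>0$, each block of $J$ iterations uses*
$$O_\eta\Big(b^{-2}\big(1+b^2/(\lambda\gamma)\big)^{2+\eta}\Big)\tag{15}$$
*probes.*

*Proof.* Write $x=x_n$, $D=D_n$ and $R=R_S=10bD\le D/20$. We claim that
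$$D/2\le\|x-p\|\le D\quad\Longrightarrow\quad\langle g_n,p-x\rangle\ge bD.\tag{16}$$

If every probe is long, Lemmas 3.2(ii) and 3.3 give
$$\langle g_n,p-x\rangle\ge R/2-11bR-3b(D+R)\ge bD.$$

Otherwise $g_n=\nu$ is a short probe. Its point $y$ lies in $B(x,R)$, so $0.45D\le\|p-y\|\le1.05D$. By (5) and (2) we have $\ell>0$ and
$$\langle\nu,p-y\rangle\ge\frac{\lambda\gamma D^2}{5r}-3.3\,bD.$$
By (4), the first term on the right is at least $15bD$. Since $\|y-x\|\le10bD$, claim (16) follows.

Recall that $\|g_n\|\le1$. In the situation of (16), the squared distance to $p$ falls by at least $b^2D^2$. If $\|x-p\|<D/2$, the next iterate lies in $B(p,3D/4)$. Within a block, the balls $B(p,D)$ and $B(p,3D/4)$ are therefore both invariant. Since $Jb^2\ge1$, the smaller ball is reached by the end of the block. Induction on the blocks gives $\|x_n-p\|\le D_n$.

A block uses at most $JT^S$ probes. We have $T\le K^{2+\eta}$ and $K^S\le K\max\{1,750b^2/(\lambda\gamma)\}$, which gives (15). ∎

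**Theorem 3.5.** *Let Assumption 1 hold, let $\eta>0$, and choose*
$$K=\lceil500^{1/\eta}\rceil,\qquad b=\frac1{2000K\sqrt{\ln\kappa}},\qquad\lambda=\frac bc.$$
*Suppose that the ball-constrained subproblems satisfy* (3) *with $\alpha\le b$. Then the iterates of Algorithm 2 converge to $p$ strongly and R-linearly. For $0<\varepsilon\le1/2$, they satisfy $\|x_n-p\|\le\varepsilon D_0$ after*
$$O_\eta\big(\kappa^{2+\eta}\ln(1/\varepsilon)\big)$$
*subproblems.*

*Proof.* By Lemma 3.1, a probe costs one subproblem. By Lemma 3.2(iii), D($11b$) holds. Since $750b^2/(\lambda\gamma)\le750b\kappa\le\kappa$, we have $S\le\lceil\log_2\kappa\rceil\le3\ln\kappa$. Hence
$$11Kb\sqrt S\le\frac{11\sqrt3}{2000}<\frac1{100},$$
and Lemma 3.4 applies. A block costs $O_\eta(b^{-2}(1+b\kappa)^{2+\eta})=O_\eta(\kappa^{2+\eta})$ subproblems, and $O(\ln(1/\varepsilon))$ blocks suffice. ∎

**Remark 3.6** (Subproblems without the ball). Under the hypotheses of Lemma 3.1, a probe can also be made from finitely many $\alpha$-accurate solutions of (1) itself. Take $x=w$, and let $\tilde\ell(t)$ be the observed step length for the parameter $t$.

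If $\tilde\ell(\lambda)<(1-b)r$, we have a short probe. If not, and $\tilde\ell(0)\ge(1-4b)r$, we have a long probe with $t=0$.

In the remaining case $\ell(0)\le(1-3b)r$. By Lemma 2.1(ii), $\tilde\ell(t)<(1-b)r$ whenever $t\|\zeta\|\le br$. Put $t_i=\lambda(1-b)^i$. Doubling and then bisecting the index finds $i$ with
$$\tilde\ell(t_i)\ge(1-b)r>\tilde\ell(t_{i+1}).$$
Lemma 2.1(ii) gives $(1-3b)r\le\ell(t_{i+1})\le r$, so $t_{i+1}$ yields a long probe. The search uses
$$O\Big(\ln\big(b^{-1}\ln(3+\lambda\|\zeta\|/(br))\big)\Big)$$
subproblems and needs no knowledge of $\zeta$. The convergence statement of Theorem 3.5 is unchanged, and each probe now has this cost.

## 4. Application to Variational Inequality Problems

Let $F:H\to H$ be $L$-Lipschitz, and put $f(x,y)=\langle F(x),y-x\rangle$. Then (EP) is the variational inequality for $F$ on $C$, and (C2) and (C3) hold with $c=L$. The exact solution of a subproblem is $P_{C_{w,r}}(w-\lambda F(x))$.

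**Note.** Let $C=H$ and $g=F(x)$. The exact solution is $w-tg$ with $t=\min\{\lambda,r/\|g\|\}$. Suppose that $\|g'-g\|\le(\alpha/2)\|g\|$ with $\alpha<1$, and define $t'$ from $g'$ in the same way. If $g\ne0$, the ratio $t'/t$ lies between $1$ and $\|g\|/\|g'\|$. Hence
$$\|t'g'-tg\|\le2t\|g'-g\|\le\alpha\|tg\|.\tag{17}$$
Conversely, a subproblem with $r=\infty$ returns $F(x)$ with relative error $\alpha$. For equations, our model is therefore that of [16], up to a factor of two in $\alpha$.

For $C=H$ we also consider a weaker hypothesis. We say that $F$ is *strongly pseudomonotone with defect $\theta\ge0$* if, for all $x,y\in H$,
$$\langle F(x),y-x\rangle\ge\theta\|F(x)\|\,\|y-x\|\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2.\tag{18}$$
The case $\theta=0$ is strong pseudomonotonicity. If $F(p)=0$, then (18) implies (2) for every $\theta$, and it is equivalent to (2) for $\theta>1$.

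**Lemma 4.1.** *Let $\lambda=1/(2L)$.*

(i) *If $\alpha\le b/6$, a probe can be made from $O(\ln(1/b))$ $\alpha$-accurate subproblems.*

(ii) *If $C=H$, $F$ has a zero and* (18) *holds, then* D($11b+2\theta$) *holds.*

*Proof.* (i) The map $\Pi(x)=P_{C_{w,r}}(w-\lambda F(x))$ is a contraction with factor $1/2$. Let $y^*$ be its fixed point, and put $\ell^*=\|y^*-w\|$. Start from $z_0=w$, and let $z_{i+1}$ be the inexact value of $\Pi(z_i)$. Then
$$\|z_{i+1}-y^*\|\le\tfrac12(1+\alpha)\|z_i-y^*\|+\alpha\ell^*.$$
It follows that $\|z_i-y^*\|\le((2/3)^i+3\alpha)\ell^*$, which is at most $b\ell^*$ once $(2/3)^i\le b/2$.

For the first such $i$, take $x=z_i$ and $y=\Pi(x)$. Then $\|x-y\|\le\frac32b\ell^*$ and $\ell\ge(1-b/2)\ell^*$. Hence $\|x-y\|\le2b\ell$, which gives (P2). Define $\nu$ and the label from $z_{i+1}$ as in Lemma 3.1.

(ii) When $C=H$, all long probes are near. Put
$$G_j=\{z:\langle F(y_j),z-y_j\rangle\le\theta\|F(y_j)\|\,\|z-y_j\|\}.$$
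Suppose that a convex combination $z$ of some $y_j$ lies in none of the corresponding $G_j$. Then (18) gives $\langle F(z),z-y_j\rangle>0$ for each of them, which is impossible. Lemma 2.2 provides $q\in B$ lying in all the $G_j$.

By (P2), $t_j\|F(y_j)\|\le(1+b)\ell_j\le2\ell_j$. So (5) gives the premise of (6) at $z=q$ with $\beta=3b+2\theta$. The conclusion of (6) implies D($11b+2\theta$). ∎

**Theorem 4.2.** *Let $F$ be $L$-Lipschitz on $H$, and suppose that the variational inequality has a solution $p$. Assume either that $F$ is strongly pseudomonotone on $C$, in which case put $\theta=0$, or that $C=H$ and* (18) *holds. Let $\eta>0$ and $K=\lceil500^{1/\eta}\rceil$, and suppose that*
$$(\alpha+\theta)\sqrt{\ln(3+\alpha^2\kappa)}\le\frac1{60000K}.\tag{19}$$
*Run Algorithm 2 with modulus $L/\kappa$ and*
$$\lambda=\frac1{2L},\qquad b=\max\Big\{6\alpha,\frac1{2200K\sqrt\kappa}\Big\}.$$
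*For $0<\varepsilon\le1/2$, it reaches $\|x_n-p\|\le\varepsilon D_0$ after*
$$O_\eta\big(\kappa(1+\alpha^2\kappa)^{1+\eta}\ln\kappa\,\ln(1/\varepsilon)\big)$$
*$\alpha$-accurate ball-constrained subproblems.*

*Proof.* Since $L/\kappa\le\gamma$, we may take $\gamma=L/\kappa$. Condition (4) then reads $K^S\ge1500b^2\kappa$. By Lemmas 3.2(iii) and 4.1(ii), D($a$) holds with $a=11b+2\theta$.

If $b>6\alpha$, then $S=1$, and both $11Kb$ and $2K\theta$ are at most $1/200$. If $b=6\alpha$, then $a\le66(\alpha+\theta)$ and
$$S\le1+\log_2(1+54000\alpha^2\kappa)\le19\ln(3+\alpha^2\kappa).$$
In view of (19), condition (7) holds in both cases.

We have $(2200K)^{-2}\le b^2\kappa\le36(1+\alpha^2\kappa)$. Thus (15) is $O_\eta(\kappa(1+\alpha^2\kappa)^{1+\eta})$. By Lemma 4.1(i), each probe costs $O_\eta(\ln\kappa)$ subproblems. ∎

## 5. A Worst-Case Model

We now show that the logarithm in (19) cannot be removed. In this section $C=H$ is separable and infinite-dimensional, and $x_0=0$. A method may know $L$, $\gamma$, $\theta$ and $\|p\|$.

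**Theorem 5.1.** *There is an absolute constant $k_1$ with the following property. Let $0<\theta\le1$ and*
$$\kappa^{-1/2}\exp(k_1/\theta^2)\le\alpha<1.$$
*Take any integer $N$ and any deterministic or randomized method that uses at most $N$ subproblems. Then there are an $L$-Lipschitz operator $F$ satisfying* (18) *with $L/\gamma=\kappa$, a zero $p\ne0$ of $F$, and $\alpha$-accurate answers such that, with probability at least $0.99$, the output $x$ satisfies*
$$\|x-p\|\ge\tfrac12\|x_0-p\|.$$
*Taking $\theta=1$, no finite complexity bound holds under* (2) *alone when $\alpha\ge\exp(k_1)\kappa^{-1/2}$.*

*Proof. Construction.* Let $\pi$ be the retraction of Lemma 2.3. Put $\phi(x)=\pi(x)-x$ on the unit ball and $\phi=0$ elsewhere. Then $\phi$ is Lipschitz, $\|\phi\|\le2$ and $\|x+\phi(x)\|\ge1$.

Define $\psi(x,\tau)=\tau\phi(x/\tau)$ for $\tau>0$, and $\psi(x,0)=0$. Then
$$\|\psi(x,\tau)\|\le2\tau,\qquad\|x+\psi(x,\tau)\|\ge\tau.\tag{20}$$
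The map $\psi$ is $k_0$-Lipschitz in each variable, where $k_0=2+\operatorname{Lip}\phi$. This is clear for $x$. For $0<\tau'<\tau$, both values vanish if $\|x\|\ge\tau$. Otherwise they differ by at most $(\tau-\tau')(2+\|x\|\operatorname{Lip}\phi/\tau)$.

Set
$$S=\lceil256k_0/\theta^2\rceil,\qquad L=2^S(k_0+2),\qquad\gamma=L/\kappa,\qquad D=2k_0/\sqrt\gamma.$$
Choose $k_1$ so that $8k_0\sqrt L\le\exp(k_1/\theta^2)$ for all $\theta\in(0,1]$. Then $8k_0\sqrt\gamma\le\alpha$, and in particular $\gamma<1$.

Split $H=H_0\oplus H_1\oplus\dots\oplus H_S$ orthogonally into copies of $H$, and write $z=(z_0,\dots,z_S)$. For $p\in H_0$ with $\|p\|=D$, define
$$\tau(z)=\min\{1,\,2\|z_0-p\|/D\},$$
$$F_0(z)=2\gamma(z_0-p),\qquad F_s(z)=2^sz_s+\psi(2^sz_s,\tau(z))\quad(1\le s\le S).$$
Then $F(p)=0$, and (20) gives
$$\|F(z)\|\ge\sqrt S\,\tau(z).\tag{21}$$
With $\tau$ frozen, $F$ has Lipschitz constant at most $2^S(k_0+1)$. The variation of $\tau$ adds at most $\sqrt{S\gamma}\le2^S$. So $F$ is $L$-Lipschitz.

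*Verification of* (18). Fix $z,z'$, and put $\tau=\tau(z)$, $\delta=\|z'-z\|$ and $\delta_s=\|z_s'-z_s\|$. Change the first argument of $\psi$ and then the second. For $s\ge1$ this gives
$$\begin{aligned}\langle F_s(z')-F_s(z),z_s'-z_s\rangle&\ge2^s\delta_s^2-\delta_s\min\{k_02^s\delta_s,\,4\tau\}-\sqrt\gamma\,\delta_0\delta_s\\&\ge2^{s-1}\delta_s^2-\min\{k_02^s\delta^2,\,2^{4-s}\tau^2\}-2^{-s}\gamma\delta_0^2.\end{aligned}$$
The second line uses Young's inequality twice.

For $A,A'\ge0$, splitting into two geometric series shows that $\sum_s\min\{2^sA,2^{-s}A'\}\le4\sqrt{AA'}$. Sum the block inequalities and add the term $2\gamma\delta_0^2$ from $H_0$. With (21) and the choice of $S$, we get
$$\langle F(z')-F(z),z'-z\rangle\ge\gamma\delta^2-16\sqrt{k_0}\,\tau\delta\ge\gamma\delta^2-\theta\|F(z)\|\delta.$$
This implies (18).

*The answers.* Let $G$ be defined by the formulas for $F$, with $p$ replaced by $0$ and $\tau$ replaced by $1$. It does not depend on $p$. Outside $U_p=\{z:\|z_0-p\|<D/2\}$ we have $\tau=1$, so
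$$\|G(z)-F(z)\|=2\gamma D=4k_0\sqrt\gamma\le\tfrac\alpha2\|F(z)\|.$$
If a subproblem evaluates the operator at a point outside $U_p$, answer it with $G$ in place of $F$. Otherwise answer it exactly. By (17), all these answers are $\alpha$-accurate.

To choose $p$, run the method with all answers computed from $G$. Let $(v_i)$ be an orthonormal sequence in $H_0$. The sets $U_{Dv_i}$ are pairwise disjoint, so the $N$ evaluation points and the output meet at most $N+1$ of them. Hence some $U_{Dv_i}$ is met with probability at most $0.01$. Take $p=Dv_i$. Outside that event, the run on $F$ coincides with the run on $G$, and its output is not in $U_p$. ∎

Consider the Lipschitz operators that have a zero and satisfy (18) with $L/\gamma\le\kappa$. Let $\alpha^*(\kappa,\theta)$ be the supremum of the $\alpha\in[0,1)$ for which some method, using a number of subproblems bounded over this class, achieves $\|x-p\|<\frac12\|x_0-p\|$ with probability at least $1/2$ whenever $x_0\ne p$.

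**Corollary 5.2.** *There are absolute constants $\theta_0,k_2,k_3>0$ such that the following hold for $\kappa\ge3$.*

(i) *If $0<\theta\le\theta_0$, then*
$$\min\big\{\theta,\ \kappa^{-1/2}\exp(k_2/\theta^2)\big\}\ \le\ \alpha^*(\kappa,\theta)\ \le\ \kappa^{-1/2}\exp(k_1/\theta^2).$$

(ii) *If $0\le\theta\le k_3/\sqrt{\ln\kappa}$, then $\alpha^*(\kappa,\theta)\ge k_3/\sqrt{\ln\kappa}$.*

(iii) *If $2\sqrt{k_1/\ln\kappa}\le\theta\le1$, then $\alpha^*(\kappa,\theta)\le\kappa^{-1/4}$.*

*Proof.* The upper bounds follow from Theorem 5.1. For the lower bounds, apply Theorem 4.2 with $\eta=1$ and with $\alpha$ equal to the claimed bound. The square of the left side of (19) is at most $8(\theta_0^2+k_2)$ in case (i), and at most $8k_3^2$ in case (ii). So (19) holds when the constants are small enough. ∎

## 6. Conclusion

Under Assumption 1 and with known constants, subproblems of relative accuracy of order $1/\sqrt{\ln\kappa}$ suffice for linear convergence at a cost polynomial in $\kappa$. No argument that uses only the one-point inequality (2) can give this in infinite dimension, because the limit under (2) is of order $\kappa^{-1/2}$.

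The order $1/\sqrt{\ln\kappa}$ is sharp when the pseudomonotonicity hypothesis may have a defect of the same size as the error. Our lower bound does not apply to defect zero. We leave open whether exactly strongly pseudomonotone problems admit polynomial complexity at a constant error level, and whether the exponent $2+\eta$ can be lowered. The numerical constants are large, so Algorithm 2 is a complexity result rather than a practical scheme.
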